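# Convergence Rates, Compression Error and Optimal Selection in Coordinate Descent FCI for Periodic Coulomb Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Coordinate Descent Full Configuration Interaction (CDFCI) for a fixed number $N$ of electrons with Coulomb interaction in a periodic cell, in the complete basis of Fourier determinants. The ground state is assumed simple, and the initial energy must lie below the first excited level. No decay of the eigenvector is assumed. Let $\gamma_N=(5N-2)/(4N-2)$. With gradient selection, the energy error after $n$ steps is $O(n^{-2\gamma_N/3})$. Compression with threshold $\tau$ stores $O(\tau^{-3/2})$ determinants, and its error is $O(\tau^{\gamma_N})$ when the threshold is applied to the entries of $Hc$. Both error exponents are exact if the wave function is nonzero at some configuration with all electrons on nuclei. The lower bound also holds for the usual test on individual terms $H_{ji}c_i$. For that test we prove a matching upper bound of order $\tau^{4/3}$ for helium in plane waves, and a weaker one in general. If the wave function has a cusp, neither test has error $O(\tau^2)$. Finally, selection by largest decrease is asymptotically optimal: its error after $n$ steps exceeds the best error attainable with $n$ basis determinants by $o(1/n)$.

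## 1. Introduction

Full configuration interaction (FCI) computes an electronic ground state as the lowest eigenvector of a matrix $H$ indexed by Slater determinants. This matrix is too large to treat directly, so selected CI methods build a small set of determinants adaptively [4, 5].

One such method is Coordinate Descent FCI (CDFCI) [2, 3]. It minimizes $\|H+cc^\top\|_F^2$ one coefficient at a time, choosing the largest entry of the gradient. To limit memory, it stores a new determinant $j$ only when some term $|H_{ji}c_i|$ exceeds a threshold $\tau$. Heat-bath CI [5] uses the same test.

Li and Wu [1] studied this compression for a fixed sparse matrix. They obtained local linear convergence and, for an exponentially decaying eigenvector, an energy error $O(\tau^2)$, which they used for extrapolation. Their constants involve the row sparsity and an $\ell^1$ convexity constant, and both degenerate as the basis grows. This leaves open how the method behaves on the Coulomb Hamiltonian when the threshold, rather than the basis, limits the accuracy. It also leaves open whether the method selects the right determinants.

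Other work treats related questions. Hajłasz, Musco, Weare and Webber [6] prove dimension-independent bounds for the truncated power method with a compressible eigenvector. They show that submatrix selection can fail for general matrices and ask what structure explains its success. Adaptive wavelet and plane-wave eigensolvers attain best-approximation rates up to constants by means of coarsening or bulk marking [7, 8]. CDFCI has neither step.

For the electronic wave function itself, sparse grids give an energy error $O(n^{-1/2+\varepsilon})$ with $n$ determinants for general spin [9]. The order $1/n$ for best approximation is suggested by results on Jastrow factors [12] and by Barron regularity [10, 11]. These results do not describe what a selection algorithm finds.

We answer both questions for periodic Coulomb systems with a simple ground state and a start below the first excited level. Put
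$$\gamma_p=\frac{5p-2}{4p-2},$$
which decreases from $3/2$ to $5/4$. Let $\nu\le N$ be the number of simultaneous cusps of the ground state (Definition 3.2). The lower bounds below require $\nu\ge1$.

1. With gradient selection, the error after $n$ steps lies between constant multiples of $n^{-2\gamma_\nu/3}$ and $n^{-2\gamma_N/3}$.
2. Compression stores $O(\tau^{-3/2})$ determinants and leaves an error at least of order $\tau^{\gamma_\nu}$. Thresholding the entries of $Hc$ gives error $O(\tau^{\gamma_N})$. For the termwise test we obtain $O(\tau^{5/6-\varepsilon})$ in general, and the exact order $\tau^{4/3}$ for helium in plane waves.
3. With selection by largest decrease, the error after $n$ steps is within $o(1/n)$ of the best $n$-determinant error. For $\nu\ge1$ the ratio of the two errors tends to one. For $\nu\ge2$, gradient selection therefore has a strictly worse exponent.

The main tool is a pointwise bound on Fourier coefficients that every coordinate step preserves. Its proof uses the high-frequency contraction of Yserentant [10] in a new weighted supremum norm. The lower bounds extend to several simultaneous cusps the classical link between one cusp [13] and a momentum tail [14].

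Section 2 describes the Hamiltonian and the algorithm. Section 3 states the results and Section 4 proves them. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries on the Hamiltonian and Compression

### 2.1. The Hamiltonian and the determinant basis

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^3$ with normalized measure, and let $N=N_\uparrow+N_\downarrow$. On functions on $\mathbb T^N$ that are antisymmetric within each spin group, consider
$$H=-\frac12\sum_m\Delta_m+\sum_{m<m'}v(x_m-x_{m'})-\sum_{m,\alpha}Z_\alpha v(x_m-R_\alpha)-h,\qquad v(x)=\kappa\sum_{q\in\mathbb Z^3\setminus0}\frac{e^{iq\cdot x}}{|q|^2}.$$
A cubic cell of side $L$ corresponds, after rescaling, to $\kappa=L/(4\pi^3)$. There are finitely many nuclei, possibly none, with distinct positions $R_\alpha$ and charges $Z_\alpha\ge1$. The shift $h$ makes the lowest eigenvalue $\lambda$ negative. The next eigenvalue is $\lambda_1$.

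CDFCI needs a real matrix. We use determinants of the orbitals $\cos(q\cdot x)+\sin(q\cdot x)$, $q\in\mathbb Z^3$. Plane-wave determinants are also allowed when they give a real matrix, as they do for nuclei symmetric about the origin.

Determinant $j$ has a wave vector $k_j\in(\mathbb Z^3)^N$ and is a combination of the plane waves $e^{ik\cdot x}$ with $k\in\Gamma k_j$. Here $\Gamma$ is the group of permutations of the $N$ components, together with their sign changes in the case of real orbitals.

Write $H=D+U$, where $D$ is diagonal, $D_j=D(k_j)$ and $D(k)=\frac12|k|^2+d$. The constant $d\ge1$ is chosen so that $D_j\ge H_{jj}+6|\lambda|$. Put $\|u\|_D^2=\sum_jD_ju_j^2$. Hardy's inequality gives
$$\|Uu\|\le C\|u\|_D. \tag{2.1}$$

Let $c_*$ be the ground-state vector with $\|c_*\|^2=-\lambda$, and let $\psi$ be the corresponding function. The energy error of a vector $c$ is
$$\mathcal E(c)=\frac{\langle c,Hc\rangle}{\|c\|^2}-\lambda .$$
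Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $H$, on the initial vector and on fixed auxiliary exponents. They never depend on $\tau$, on the step number or on a determinant index.

### 2.2. Coordinate descent with compression

Up to an additive constant and a factor two, the CDFCI objective is
$$G(c)=\langle c,(H-\lambda)c\rangle+\tfrac12(\|c\|^2+\lambda)^2,\qquad \nabla G=2r,\qquad r=Hc+\|c\|^2c .$$
This form also makes sense in infinite dimensions. Step $l$ chooses an index $j$ and minimizes $G$ exactly over $c_j$, which turns $c^{(l)}$ into $c^{(l+1)}$. We consider two rules from [3].

- The **gradient rule** maximizes $|r_j|$. This is the rule analyzed in [1].
- The **energy rule** maximizes the decrease of $G$. It is close in spirit to CIPSI [4].

A compressed run selects only from a stored set. This set contains $\operatorname{supp}c^{(0)}$ and grows before each step by one of two tests.

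- The **term test** stores $j$ if $|H_{ji}c_i|>\tau$ for some $i$.
- The **sum test** stores $j$ if $|(Hc)_j|>\tau$.

The term test is the one in [1]. We take $(Hc)_j$ to be exact on the stored set, whereas the implementation in [2] omits earlier discarded terms until $j$ is first selected. Our storage bound and our lower bound for compression hold for any way of selecting among stored determinants, so this difference does not affect them.

## 3. Main Theoretical Results

**Assumption 3.1.** The eigenvalue $\lambda$ is simple, and $\psi$ is not a single determinant. The vector $c^{(0)}$ has finite support and Rayleigh quotient $E^{(0)}<\min(\lambda_1,0)$, and it is scaled so that $\|c^{(0)}\|^2=-E^{(0)}$.

This assumption is in force throughout. It gives
$$G(c^{(0)})<\tfrac12\big(\lambda^2-\min(\lambda_1,0)^2\big).$$
The right side is the minimum of $G$ on $c_*^\perp$, which contains every critical point other than $\pm c_*$.

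On the set $G\le G(c^{(0)})$ we have $\|c\|^2\le2|\lambda|$, so $\partial_j^2G=2(H_{jj}+\|c\|^2+2c_j^2)\le2D_j$. Hence
$$\text{a step at }j\text{ lowers }G\text{ by at least }r_j^2/D_j. \tag{3.1}$$

**Definition 3.2.** A *contact* is a condition $x_m=x_{m'}$ or $x_m=R_\alpha$. The *cusp order* $\nu$ is the largest number of contacts, involving pairwise disjoint sets of electrons, that hold simultaneously at a point where $\psi\ne0$.

Continuity of $\psi$ follows from Lemma 3.3 below. We have $\nu\ge1$ if the density at a nucleus or the on-top pair density does not vanish identically. We have $\nu=N$ exactly when $\psi$ is nonzero at some configuration with every electron on a nucleus.

### 3.1. Decay of the iterates

Call $\mathbf e_m$ and $\mathbf e_m-\mathbf e_{m'}$ in $\mathbb Z^N$ the *physical roots*. Their images under $\pm\Gamma$ are the *roots*. For a root $a$ and $q\in\mathbb R^3$, write $aq=(a_1q,\dots,a_Nq)$.

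If $B$ is a basis of $\mathbb R^N$ consisting of roots, every wave vector has a unique expansion $k=\sum_{b\in B}b\,\xi_b$. The coordinates $\xi_b$ lie in a fixed lattice, and $\max_b|\xi_b|\asymp|k|$. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, define the $\Gamma$-invariant weight
$$W(k)=\sum_B\prod_{b\in B}\langle\xi_b\rangle^{-4},\qquad W_j=W(k_j).$$

**Lemma 3.3.**

(i) If $\|u\|_D<\infty$ and $|(H-\lambda)u|\lesssim DW$ entrywise, then $|u|\lesssim W$. In particular, $|c_*|\lesssim W$.

(ii) There is a set $\mathcal K$, compact for $\|\cdot\|_D$, that contains $\pm c_*$ and all iterates, in whatever order the coordinates are chosen. On $\mathcal K$ we have $G\le G(c^{(0)})$ and
$$|c_j|\lesssim W_j,\qquad |r_j|+\sum_i|H_{ji}c_i|\lesssim D_jW_j. \tag{3.2}$$

**Lemma 3.4.** We have $W_j\lesssim D_j^{-2}$, and $\sum_jD_j^sW_j<\infty$ for $s<1/2$. For $t>0$,
$$\#\{j:D_jW_j>t\}\lesssim t^{-3/2},\qquad \#\{j:D_j^{1/2}W_j>t\}\lesssim t^{-1}, \tag{3.3}$$
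$$\sum_jD_j^{-1}\min(t,D_jW_j)^2\lesssim t^{\gamma_N},\qquad \sum_j\min(t,D_j^{1/2}W_j)^2\lesssim t. \tag{3.4}$$

For $c\in\mathcal K$, choose the sign of $c_*$ so that $\langle c,c_*\rangle>0$, and put $e=c-c_*$. The next lemma says that the residual determines the error entry by entry.

**Lemma 3.5.** For $c\in\mathcal K$ and fixed $0\le s<1/2$,
$$\mathcal E(c)\lesssim G(c)\asymp\|e\|_D^2\asymp\sum_jr_j^2/D_j, \tag{3.5}$$
$$|r_j-D_je_j|\lesssim D_j^{s-1/2}\,\sup_iD_i^{-s}|r_i|. \tag{3.6}$$
Every nonzero vector $c$ of finite support satisfies
$$\mathcal E(c)\gtrsim\sum_{j\notin\operatorname{supp}c}D_jc_{*,j}^2. \tag{3.7}$$

The last lemma shows that simultaneous cusps make the bound $W$ sharp on large sets.

**Lemma 3.6.** Let $1\le p\le\nu$. For every large $K$ there is a set $\Sigma_K$ of $O(K^{3p})$ indices such that $D_j\asymp K^2$ and $W_j\lesssim K^{-4p}$ on $\Sigma_K$, and
$$\sum_{j\in\Sigma_K}c_{*,j}^2\gtrsim K^{-5p}.$$

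Suppose $\nu\ge1$. Taking $p=\nu$ and $K^{2-4\nu}\asymp t$, and using (3.7), gives for small $t$
$$\operatorname{supp}c\subset\{j:D_jW_j>t\}\quad\Longrightarrow\quad\mathcal E(c)\gtrsim t^{\gamma_\nu}. \tag{3.8}$$
Taking $p=1$ gives
$$\#\{j: D_j\asymp K^2,\ |c_{*,j}|\gtrsim K^{-4}\}\gtrsim K^3. \tag{3.9}$$
In particular, the exponential decay assumed in [1] fails in the complete basis.

### 3.2. The convergence rate

**Theorem 3.7.** The uncompressed gradient rule satisfies
$$\mathcal E(c^{(n)})\lesssim n^{-2\gamma_N/3}.$$
If $\nu\ge1$, then $\mathcal E(c^{(n)})\gtrsim n^{-2\gamma_\nu/3}$, and all but $O(n^{2/3})$ of the first $n$ steps select a determinant for the first time.

The last statement agrees with the observation in [2] that many coefficients are updated only once.

### 3.3. Analysis of the compression error

**Theorem 3.8.** Run the gradient rule with either test and a sufficiently small threshold $\tau$. The stored sets increase to a set $S$ with $|S|\lesssim\tau^{-3/2}$. The errors $\mathcal E(c^{(l)})$ converge to $\mathcal E_\tau=\lambda_S-\lambda$, where $\lambda_S$ is the lowest eigenvalue of $H_{SS}$. Moreover:

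(a) If $\nu\ge1$, then $\mathcal E_\tau\gtrsim\tau^{\gamma_\nu}$ for both tests.

(b) For the sum test, $\mathcal E(c^{(l)})\lesssim\tau^{\gamma_N}$ for all $l\ge C\tau^{-3/2}$. Thus $\mathcal E_\tau\asymp\tau^{\gamma_N}$ when $\nu=N$.

(c) For the term test, $\mathcal E_\tau\lesssim\tau^{5/6-\varepsilon}$ for each fixed $\varepsilon>0$.

(d) For the term test with $N_\uparrow=N_\downarrow=1$, one nucleus at the origin and plane-wave determinants, $\mathcal E_\tau\asymp\tau^{4/3}$.

This theorem also describes finite calculations. All stored determinants have $|k_j|\lesssim\tau^{-1/2}$, so the run is the same in any basis with momentum cutoff $K\ge C\tau^{-1/2}$. By Lemma 3.3, the FCI energy of that basis exceeds $\lambda$ by $O(K^{-3})$. For $C$ large, bounds (a)–(d) therefore hold for the error relative to that FCI energy as well. This does not conflict with [1], whose constant grows with the basis.

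### 3.4. An optimal selection rule

Let $\mathcal E_n^{\rm opt}$ be the infimum of $\mathcal E(c)$ over all nonzero vectors with at most $n$ nonzero entries.

**Theorem 3.9.** Let $\delta=1/(3N+25)$. The uncompressed energy rule satisfies
$$\mathcal E(c^{(n)})\le\mathcal E_n^{\rm opt}+Cn^{-1-\delta},\qquad \mathcal E_n^{\rm opt}\lesssim n^{-1}.$$
If $\nu\ge1$, then $\mathcal E_n^{\rm opt}\asymp n^{-1}$ and $\mathcal E(c^{(n)})/\mathcal E_n^{\rm opt}\to1$.

If a new determinant is stored only when its step would lower $G$ by more than $\tau^2$, then $O(1/\tau)$ determinants are stored, and the error is $O(\tau)$ after $\lceil1/\tau\rceil$ steps.

Thus, when $\nu\ge1$, one-dimensional greedy steps do asymptotically as well as searching over all sets of $n$ determinants and diagonalizing $H$ on each.

## 4. Technical Proofs

### 4.1. Proof of Lemma 3.3

In plane waves, a Coulomb term couples $k$ to $k-aq$, where $a$ is a root, with coefficient $O(\langle q\rangle^{-2})$. Each determinant involves boundedly many plane waves, and each orbit of $\Gamma$ carries boundedly many determinants. Hence, for $\Gamma$-invariant $y\ge0$ and $0<\theta\le1$,
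$$\sum_i|U_{ji}|^\theta y(k_i)\lesssim\sum_a\sum_{q\in\mathbb Z^3}\langle q\rangle^{-2\theta}y(k_j-aq). \tag{4.1}$$

For $M\ge1$ put
$$g(\xi)=\min\big(\langle\xi\rangle^{-7/2},M\langle\xi\rangle^{-4}\big),\qquad w=\sum_Bw_B,\qquad w_B(k)=\prod_{b\in B}g(\xi_b).$$
Then $W\le w\le M^NW$, and $g(\xi')\le16g(\xi)$ whenever $|\xi'|\ge|\xi|/2$. We claim that, with $C$ independent of $M$,
$$\sum_q\langle q\rangle^{-2}w(k-aq)\le C\big(D(k)^{-1/4}+M^{-1}\big)D(k)\,w(k). \tag{4.2}$$

Fix $B$ and write $a=\sum_b\beta_bb$. The coordinates of $k-aq$ are $\xi_b-\beta_bq$. For $\beta_b\ne0$ put $q_b=\xi_b/\beta_b$. Assign each $q$ to a nearest point among $0$ and the points $q_b$.

Suppose $q$ is assigned to $q_b$. Then $|q|\ge|q_b|/2$, and $|\xi_{b'}-\beta_{b'}q|\ge\frac12|\xi_{b'}-\beta_{b'}q_b|$ for all $b'\ne b$. Since $\sum_qg(\xi_b-\beta_bq)\le C$, these $q$ contribute at most
$$C\langle q_b\rangle^{-2}\prod_{b'\ne b}g(\xi_{b'}-\beta_{b'}q_b)=C\,\frac{\langle q_b\rangle^{-2}}{g(q_b)}\,w_{B'}(k).$$
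Here $B'$ is obtained from $B$ by replacing $b$ with $a$. The equality holds because the coordinates of $k$ in $B'$ are exactly $q_b$ and the vectors $\xi_{b'}-\beta_{b'}q_b$.

Suppose $q$ is assigned to $0$. Fix one $b$ with $\beta_b\neq0$. Every other factor is at most $16g(\xi_{b'})$, and
$$\sum_q\langle q\rangle^{-2}\langle\xi_b-\beta_bq\rangle^{-7/2}\le C\langle\xi_b\rangle^{-2}.$$
These $q$ therefore contribute at most $Cw_B(k)\langle\xi_b\rangle^{-2}/g(\xi_b)$.

For $|\xi|\lesssim|k|$ we have
$$\frac{\langle\xi\rangle^{-2}}{g(\xi)}=\max\Big(\langle\xi\rangle^{3/2},\frac{\langle\xi\rangle^2}{M}\Big)\lesssim D(k)^{3/4}+\frac{D(k)}M.$$
This proves (4.2). The case $M=1$ gives $\sum_i|U_{ji}|W_i\lesssim D_jW_j$.

Now fix $M$, and then $R$, so large that on $J=\{j:D_j>R\}$
$$\sum_i|U_{ji}|w_i+|\lambda|w_j\le\tfrac14D_jw_j,\qquad H_{jj}\ge\tfrac12D_j. \tag{4.3}$$

(i) The restriction $u_J$ solves
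$$u_J=-D^{-1}(U-\lambda)_{JJ}\,u_J+y,\qquad |y|\lesssim W.$$
The operator on the right is a contraction for the norm $\sup_j|u_j|/w_j$, by (4.3). For large $R$ it is also a contraction for $\|\cdot\|_D$, by (2.1). The first norm dominates the second, because $\sum_j D_jW_j^2<\infty$. The two fixed points therefore coincide, and $|u|\lesssim W$.

(ii) Let
$$\mathcal K=\{c:\ |c|\le C_0w,\ G(c)\le G(c^{(0)})\}.$$
Take $C_0$ so large that $c^{(0)},\pm c_*\in\mathcal K$ and $C_0w_j\ge\sqrt{2|\lambda|}$ for the finitely many $j\notin J$. This set is compact.

A step at $j\notin J$ stays in $\mathcal K$ because $\|c\|^2\le2|\lambda|$. After a step at $j\in J$,
$$(H_{jj}+\|c\|^2)c_j=-\sum_{i\ne j}U_{ji}c_i,$$
so $|c_j|\le C_0w_j/2$ by (4.3). Finally, (3.2) follows from the case $M=1$ above. ∎

### 4.2. Proof of Lemma 3.4

It suffices to treat each basis $B$ separately. The first two claims follow from $D\asymp\max_b\langle\xi_b\rangle^2$.

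Let $\sigma\in\{1/2,1\}$, and suppose $\xi_b$ is the largest coordinate. The term of $D^\sigma W$ belonging to $B$ is then at most $C\langle\xi_b\rangle^{2\sigma-4}P$, where $P=\prod_{b'\ne b}\langle\xi_{b'}\rangle^{-4}$. It exceeds $t$ for $O((P/t)^{3/(4-2\sigma)})$ values of $\xi_b$. This count is summable over the other coordinates, since $12/(4-2\sigma)>3$. This proves (3.3). Dyadic summation then gives the second bound in (3.4).

For the first bound in (3.4), put $p_0=(3N-2)/(4N-2)$ and fix $p\in(p_0,3/4)$. A dyadic shell $D_j\asymp K^2$ contains $O(K^{3N})$ indices, and on it $\sum W_j^p\lesssim K^{N(3-4p)}$. Use $\min(t,x)^2\le t^2$ and $\min(t,x)^2\le t^{2-p}x^p$. The shell then contributes at most a constant times
$$\min\big(t^2K^{3N-2},\ t^{2-p}K^{-(4N-2)(p-p_0)}\big).$$
The first expression increases with $K$ and the second decreases. At $K=t^{-1/(4N-2)}$ both equal $t^{2-p_0}=t^{\gamma_N}$. Summing the two geometric series finishes the proof. ∎

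### 4.3. Proof of Lemma 3.5

Put $\mu=\|c\|^2+\lambda$ and $\mathcal L=H-\lambda+2c_*c_*^\top$. The spectral gap and (2.1) give $\langle u,\mathcal Lu\rangle\asymp\|u\|_D^2$. Direct expansion gives
$$r=(H-\lambda)e+\mu c=\mathcal Le+\|e\|^2c_*+\mu e,\qquad G=\langle e,\mathcal Le\rangle+O(\|e\|^3). \tag{4.4}$$
This proves the equivalences in (3.5) near $\pm c_*$. They hold on the rest of $\mathcal K$ by compactness, since $\pm c_*$ are its only critical points. Compactness also bounds $\langle c,c_*\rangle$ and $\|c\|$ from below. Hence $\mathcal E\le G/\|c\|^2\lesssim G$.

Next let $\varrho=\sup_iD_i^{-s}|r_i|$. By (3.2), (3.5) and Lemma 3.4,
$$\|e\|^2\lesssim\varrho\sum_jD_j^sW_j\lesssim\varrho .$$
The identity $\langle c_*,r\rangle=\mu\langle c_*,c\rangle$ likewise gives $|\mu|\lesssim\varrho$.

Each column of $\mathcal L^{-1}$ is bounded by a multiple of $W$, by Lemma 3.3(i). Pairing column $i$ with (4.4) gives $|e_i|\le C_i\varrho$ for each fixed $i$.

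On a line parallel to a root $a$, we have $D(k-aq)\asymp A^2+|q-q_0|^2$ with $A\geq1$ and $A^2+|q_0|^2\asymp D(k)$. Comparison with an integral, followed by scaling, gives
$$\sum_q\langle q\rangle^{-2}D(k-aq)^{s-1}\lesssim D(k)^{s-1/2}. \tag{4.5}$$
Put $Y=\sup_jD_j^{1-s}|e_j|$, which is finite by (3.2). Since $r-De=(U-\lambda)e+\mu c$, estimates (4.1) and (4.5) yield
$$|r_j-D_je_j|\le C(Y+\varrho)D_j^{s-1/2}.$$
Thus $D_j^{1-s}|e_j|\le C\varrho+Y/2$ outside a fixed finite set. On that set the bounds $|e_i|\le C_i\varrho$ apply. Hence $Y\lesssim\varrho$, which proves (3.6).

For (3.7), we may assume $\mathcal E(c)<(\lambda_1-\lambda)/2$, since the right side is bounded. Rescale $c$ so that $c=c_*+e$ with $e\perp c_*$. Then $\|e\|^2\le|\lambda|$, and
$$\mathcal E(c)=\frac{\langle e,(H-\lambda)e\rangle}{|\lambda|+\|e\|^2}\asymp\|e\|_D^2. \tag{4.6}$$
Outside $\operatorname{supp}c$ we have $e=-c_*$, which gives (3.7). ∎

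### 4.4. Proof of Lemma 3.6

Choose $p$ contacts as in Definition 3.2, holding at a point $x^0$ with $\psi(x^0)\ne0$. Let $a_1,\dots,a_p$ be their physical roots. Complete these with unit vectors to a basis of $\mathbb Z^N$, and write
$$k=\sum_{i\le p}a_i\xi_i+\eta,$$
where $\eta$ collects the remaining coordinates. The Fourier coefficients satisfy $|\hat\psi|\lesssim W$, so the Fourier series converges absolutely. Hence there is a value $\eta_0$ with
$$\sum_{\eta(k)=\eta_0}\hat\psi(k)e^{ik\cdot x^0}\ne0.$$

Fix a smooth radial function $\varphi\ge0$, not identically zero, supported in $1\le|\xi|\le2$. Let $\Lambda$ be large, let $K$ be large depending on $\Lambda$, and put $K_i=\Lambda^{p-i}K$. For $0\le i\le p$ define
$$\Phi_i(k)=\mathbf 1_{\eta=\eta_0}\prod_{i<j\le p}\varphi(\xi_j/K_j),\qquad A_i=\sum_k\Phi_i(k)\hat\psi(k)e^{ik\cdot x^0},\qquad \Pi_i=\prod_{i<j\le p}K_j^{-1}.$$
Thus $A_p\neq0$. We will show that
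$$A_{i-1}=K_i^{-1}\big(\zeta_iA_i+O(\Lambda^{-1/2}\Pi_i)\big),\qquad\zeta_i\ne0, \tag{4.7}$$
where $\zeta_i$ and the implied constant do not depend on $\Lambda$ or $K$.

*Step 1: geometry.* Let $d_s(k)$ be the distance from $k$ to the union of the spaces $E\otimes\mathbb R^3$, where $E$ is spanned by at most $s$ roots. In particular, $d_0(k)=|k|$. In any root basis, the $(s+1)$-st largest coordinate of $k$ is $\gtrsim d_s(k)$. Since $\sum_{|\xi|\ge\rho}\langle\xi\rangle^{-4}\lesssim1/\rho$, it follows that
$$W(k)\lesssim\prod_{s<N}\langle d_s(k)\rangle^{-4},\qquad \sum_{k:\ d_s(k)\ge\rho_s\ (0\le s\le s_0)}W(k)\lesssim\prod_{s\le s_0}\rho_s^{-1}. \tag{4.8}$$
Also, $d_s(k-bq)\ge d_{s+1}(k)$ for every root $b$.

On the support of $\Phi_{i-1}$ we have
$$d_s(k)\gtrsim K_{i+s}\qquad(0\le s\le p-i). \tag{4.9}$$
To see this, enlarge $E$ by $a_1,\dots,a_{i-1}$. The first $a_j$ outside the enlarged space has $i\le j\le i+s$. Modulo that space, the term $a_j\xi_j$ dominates all the remaining terms of $k$, and it has size $\gtrsim K_j$.

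By (4.8) and (4.9), $\sum_k\Phi_i(k)W(k)\lesssim\Pi_i$.

*Step 2: the eigenvalue equation.* In Fourier variables the equation reads
$$\big(\tfrac12|k|^2-h-\lambda\big)\hat\psi(k)=-\kappa\sum_b\sum_{q\ne0}\frac{\sigma_b(q)}{|q|^2}\,\hat\psi(k-bq).$$
Here $b$ runs over the physical roots, with each pair of electrons counted once. For an electron pair $\sigma_b=1$, and for $b=\mathbf e_m$ we have $\sigma_b(q)=-\sum_\alpha Z_\alpha e^{-iq\cdot R_\alpha}$.

Substitution gives $A_{i-1}=\sum_{k'}\hat\psi(k')e^{ik'\cdot x^0}\sum_bF_b(k')$, where
$$F_b(k')=-\kappa\sum_{q\ne0}\frac{\sigma_b(q)\,e^{i(bq)\cdot x^0}\,\Phi_{i-1}(k'+bq)}{|q|^2\big(\frac12|k'+bq|^2-h-\lambda\big)} .$$
Where the numerator is nonzero, the last factor of the denominator is $\gtrsim K_i^2+|k'+bq|^2$. Hence $|F_b|\lesssim1/K_i$, by the computation in (4.5).

*Step 3: large $k'$.* Suppose $|k'|\ge\Lambda^{-1/2}K_i$, and that $F_b(k')\ne0$ or $\Phi_i(k')\ne0$. Step 1 gives $d_s(k')\gtrsim K_{i+s+1}$ for $1\le s\le p-i-1$. By (4.8), the total $W$-mass of such $k'$ is $O(\Lambda^{-1/2}\Pi_i)$. For $i=p$ this uses $K\ge\Lambda$. These $k'$ therefore affect both $K_iA_{i-1}$ and $A_i$ only within the error allowed in (4.7).

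*Step 4: small $k'$.* Suppose $|k'|<\Lambda^{-1/2}K_i$ and $\Phi_{i-1}(k'+bq)\ne0$. Then $b$ has a nonzero component along $a_i$, and $|q|\asymp K_i$. The later coordinates of $k'+bq$ are $O(K_i/\Lambda)$, so $b\in\operatorname{span}(a_1,\dots,a_i)$.

The contacts involve disjoint sets of electrons, which leaves two cases.

- If $a_i$ belongs to an electron pair, then $b=\pm a_i$.
- If $a_i=\mathbf e_m$, then $b=\mathbf e_m$, or $b=\pm(\mathbf e_m-\mathbf e_{m'})$ with $\mathbf e_{m'}\in\{a_1,\dots,a_{i-1}\}$.

For each such $b$,
$$F_b(k')=\Phi_i(k')\Big[-\frac{2\kappa}{|b|^2}\sum_q\sigma_b(q)\,e^{i(bq)\cdot x^0}\,\frac{\varphi(q/K_i)}{|q|^4}+O(\Lambda^{-1/2}K_i^{-1})\Big].$$
Put $I=\int|q|^{-4}\varphi(q)\,dq>0$. By Poisson summation, for fixed $y\in\mathbb T$,
$$\sum_qe^{iq\cdot y}|q|^{-4}\varphi(q/K_i)=K_i^{-1}\big(I\,\mathbf 1_{y=0}+o(1)\big).$$
This proves (4.7), with $\zeta_i=-\kappa I$ for an electron pair. For a contact with nucleus $\alpha$ it gives
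$$\zeta_i=2\kappa I\,(Z_\alpha-n_i/2),$$
where $n_i$ counts the earlier contacts with the same nucleus. An antisymmetric wave function vanishes where three electrons meet, so $n_i\le1$. Since $Z_\alpha\ge1$, we get $\zeta_i\ne0$.

*Step 5: conclusion.* Iterating (4.7) gives
$$A_0/\Pi_0=\zeta_1\cdots\zeta_pA_p+O(\Lambda^{-1/2}).$$
Fix $\Lambda$ large. Then $|A_0|\gtrsim K^{-p}$. The support of $\Phi_0$ has $O(K^{3p})$ points, so Cauchy–Schwarz gives $\sum|\hat\psi|^2\gtrsim K^{-5p}$ on it. On this support $|k|\asymp K$, and $W\lesssim K^{-4p}$ by (4.8) and (4.9). Let $\Sigma_K$ consist of the determinants whose orbits meet this support. ∎

### 4.5. Proof of Theorem 3.7

Write $t_l=\|r(c^{(l)})\|_\infty$ and $G_l=G(c^{(l)})$. By (3.2), (3.4) and (3.5),
$$G_l\lesssim t_l^{\gamma_N}. \tag{4.10}$$
The selected index satisfies $t_l\lesssim D_jW_j\lesssim1/D_j$. By (3.1), the step lowers $G$ by $\gtrsim t_l^3$. Hence $G_l\to0$.

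A step changes one entry, while $c_*$ has at least two nonzero entries. The sign of $\langle c^{(l)},c_*\rangle$ is therefore constant from some fixed step $l_0$ on. After that step, $e_j$ changes only when $j$ is selected.

We count the steps with $t_l>t$, for $0<t\le1$. Call $j$ *high* if $D_j$ exceeds a large constant, and *low* otherwise.

Suppose a high index $j$ is selected at step $l\ge l_0$, and next at step $l'$. Since $\partial_j^2G\ge D_j$, step $l$ changes $c_j$ by at most $2t_l/D_j$. As $|H_{ij}|\lesssim D_j$ for all $i$, this gives $t_{l+1}\lesssim t_l$. After the step $r_j=0$, so (3.6) with $s=0$ gives $D_j|e_j|\lesssim D_j^{-1/2}t_l$. Applying (3.6) again at step $l'$, we find
$$t_{l'}\le CD_j^{-1/2}(t_l+t_{l'}).$$
Since $j$ is high, it follows that $t_{l'}\le C'D_j^{-1/2}t_l\le t_l/2$.

So the successive selections of $j$ occur at geometrically decreasing levels. The first level is $O(D_jW_j)$ and the second is $O(D_j^{1/2}W_j)$. By (3.3) and dyadic summation, high indices account for $O(t^{-3/2})$ steps with $t_l>t$. Only $O(t^{-1})$ of these are repeated selections.

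A step at a low index with $t_l\in(t',2t']$ lowers $G$ by $\gtrsim t'^2$. By (4.10) there are $O(t'^{\gamma_N-2})$ such steps. Since $\gamma_N>5/4$, low indices account for $O(t^{-3/4})$ steps in all. Thus
$$\#\{l:t_l>t\}\lesssim t^{-3/2}, \tag{4.11}$$
and $O(t^{-1})$ of these steps are repeated selections.

By (4.11), some $l\le n$ has $t_l\lesssim n^{-2/3}$. Monotonicity of $G$ and (4.10) give the upper bound.

Now let $\nu\ge1$. By (3.6), every $j\notin\operatorname{supp}c^{(l)}$ has $D_j|c_{*,j}|\lesssim t_l$. By (3.9), the support must then have $\gtrsim t_l^{-3/2}$ elements. It has at most $l+C$ elements, so $t_l\gtrsim n^{-2/3}$ for all $l\le n$.

This bounds the number of repeated selections by $O(n^{2/3})$. It also shows that every index selected in these steps has $D_jW_j\gtrsim n^{-2/3}$. The lower bound follows from (3.8). ∎

### 4.6. Proof of Theorem 3.8

By (3.2), an index that passes either test has $D_jW_j\gtrsim\tau$. Therefore $|S|\lesssim\tau^{-3/2}$ by (3.3).

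The stored set eventually equals $S$, and then (3.1) shows that $r\to0$ on $S$. Any limit point $c^\tau\in\mathcal K$ is thus an eigenvector of $H_{SS}$ with eigenvalue $-\|c^\tau\|^2$. Since $G(c^\tau)\le G(c^{(0)})$, this eigenvalue lies below $\lambda_1$. By interlacing it is $\lambda_S$.

(a) This follows from (3.8).

(b) As long as $t_l>\tau$, every maximizer of $|r_j|$ is stored, so the run agrees with an uncompressed run. By (4.11) it reaches $t_l\le\tau$ within $C\tau^{-3/2}$ steps. From then on $G\lesssim\tau^{\gamma_N}$, by (4.10).

(c) For $j\notin S$, all terms satisfy $|H_{ji}c_i^\tau|\le\tau$. By (4.1),
$$|r_j(c^\tau)|\lesssim\tau^{1-\theta}\sum_a\sum_q\langle q\rangle^{-2\theta}W(k_j-aq)^\theta .$$
Take $\theta$ slightly above $7/12$, and choose $s$ with $2-2\theta<s<4\theta-3/2$. Then $\sum_kD^sW^{2\theta}<\infty$.

Since $1+2\theta+s>3$, there are exponents $p_1>3$, $p_2>3/(2\theta)$ and $p_3>3/s$ whose reciprocals sum to one. On each line $k+a\mathbb Z^3$, the inequalities of Hölder and Young give
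$$\big\|D^{-1/2}\big(\langle\cdot\rangle^{-2\theta}*W^\theta\big)\big\|_2\le\|D^{-1/2}\|_{p_1}\,\|\langle\cdot\rangle^{-2\theta}\|_{p_2}\,\|D^{-s/2}\|_{p_3}\,\|D^{s/2}W^\theta\|_2 .$$
The first three factors are bounded uniformly in the line. Square and sum over the lines. Since $r(c^\tau)=0$ on $S$, we obtain $\sum_jr_j^2/D_j\lesssim\tau^{2-2\theta}$. Now apply (3.5).

(d) Here $\psi>0$ (see Section 5.1), so $\nu=2$ and (a) gives the lower bound.

For the upper bound, index the determinants by $k\in\mathbb Z^6$. There are three roots up to sign, and any two of them form a basis of $\mathbb Z^2$. Since $|H_{k+aq,k}|\ge\kappa|q|^{-2}$ for $q\ne0$,
$$|c^\tau(k)|\ge C\tau\langle q\rangle^2\quad\Longrightarrow\quad k+aq\in S. \tag{4.12}$$
By (c) and dominated convergence, $c^\tau\to c_*$ in $\ell^1$ as $\tau\to0$, after fixing the sign. As $c_*(0)>0$, (4.12) gives $a\xi\in S$ whenever $|\xi|\le C^{-1}\tau^{-1/2}$.

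Consider the equation $r(c^\tau)=0$ at such a point $a\xi$. A root $b\ne\pm a$ contributes at most
$$C\sum_q\langle q\rangle^{-2}W(a\xi-bq)\lesssim\langle\xi\rangle^{-4}.$$
Indeed, up to signs, the coordinates of $a\xi-bq$ in the three bases are $(\xi,q)$, $(\xi,\xi\pm q)$ and $(q,\xi\pm q)$.

The root $a$ contributes a fixed nonzero multiple of
$$|\xi|^{-2}\Big(\sum_{\xi'}c^\tau(a\xi')+o(1)\Big)\qquad(|\xi|\to\infty).$$
This holds uniformly in $\tau$, because $|c^\tau(a\xi')|\lesssim\langle\xi'\rangle^{-4}$. As $\tau\to0$, the sum tends to the mean of $\psi$ over the contact set of $a$, which is positive. Hence there is a fixed $R_0$ such that, for small $\tau$,
$$|c^\tau(a\xi)|\gtrsim|\xi|^{-4}\qquad\text{for }R_0\le|\xi|\le C^{-1}\tau^{-1/2}.$$
By (4.12), $a\xi+b\xi'\in S$ whenever $|\xi|\ge R_0$ and $\langle\xi\rangle^{-4}\langle\xi'\rangle^{-2}\ge C\tau$.

There are finitely many lines $a\xi+b\mathbb Z^3$ with $|\xi|<R_0$. On each of them, either $c_*$ vanishes identically, or it has a nonzero entry and (4.12) gives the same conclusion with a larger $C$.

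Now suppose $k\notin S$ and $c_*(k)\neq0$. In each basis, let $\xi$ be the smaller coordinate of $k$. The preceding conclusion gives $D(k)W(k)\lesssim\tau$. Use the restriction of $c_*$ to $S$ as a trial vector. By (3.4),
$$\mathcal E_\tau\lesssim\sum_{k\notin S}D(k)c_*(k)^2\lesssim\sum_{DW\le C\tau}DW^2\lesssim\tau^{4/3}.\qquad∎$$

### 4.7. Proof of Theorem 3.9

Put $z_j=D_j^{1/2}|c_{*,j}|$, and number the determinants so that $z_1\ge z_2\ge\cdots$. By (3.3), $z_m\lesssim1/m$. Let $\phi$ be the piecewise linear interpolant of
$$\phi(m)=\sum_{j>m}z_j^2.$$
It is convex and nonincreasing, and $\phi(m)\lesssim1/m$. Fix a large $n$ and put $\omega=n^\delta$. We compare both $\mathcal E(c^{(n)})$ and $\mathcal E_n^{\rm opt}$ with $\phi(n)/|\lambda|$.

*Step 1: a first rate.* Put $\rho=D^{-1/2}r$ and $u=D^{1/2}e$, and now let $t_l=\|\rho(c^{(l)})\|_\infty$. By (3.1), (3.2), (3.4) and (3.5),
$$G_{l+1}\le G_l-t_l^2,\qquad G_l\asymp\|\rho\|^2\lesssim t_l. \tag{4.13}$$
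The usual recursion for greedy algorithms [16] gives $G_l\lesssim1/l$. The sum of $t_l^2$ over $l\ge1/t$ is therefore $O(t)$, and so
$$\#\{l:t_l>t\}\lesssim1/t\qquad(0<t\le1). \tag{4.14}$$
As in Section 4.5, fix $l_0$ after which the sign of $c_*$ is constant. We may also assume $G_{l_0}\le\phi(0)$.

*Step 2: the residual is close to the error.* Suppose $t_l\le t\le1$. Then $|r_j|\lesssim\min(tD_j^{1/2},D_j^{-1})\le t^{24/25}D_j^{11/25}$. By (3.6) with $s=11/25$, together with (3.2),
$$|u_j-\rho_j|\le\chi_j(t):=CD_j^{-1/2}\min(t^{24/25},D_jW_j).$$
Since $\gamma_N>5/4$, (3.4) gives $\|\chi(t)\|^2\lesssim t^{6/5}$.

We also have the identity $G=\langle u,\rho\rangle-\frac12\mu\|e\|^2$, and $\mu^2\le2G$. Hence
$$G_l=\|\rho\|^2+O(t^{11/10}). \tag{4.15}$$

*Step 3: the error comes from the smallest coefficients.* Call a step $l\ge l_0$ *good* if $t_l\le\omega/n$. By (4.14), all but $O(n/\omega)$ of the first $n$ steps are good. We claim that at a good step
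$$G_l\le\sum_{z_j\le(1+1/\omega)t_l}z_j^2+\beta,\qquad\beta=\frac{C}{\omega n}. \tag{4.16}$$
Split $\|\rho\|^2$ into three groups of indices.

- *Indices never selected and not in the initial support.* Here $|u_j|=z_j$. Those with $z_j\le(1+1/\omega)t_l$ contribute at most the sum in (4.16) plus $O((\omega/n)^{11/10})$. The others satisfy $|\rho_j|\le t_l\le\omega\chi_j(t_l)$, and contribute $O(\omega^2(\omega/n)^{6/5})$.
- *Indices last selected at a step $l'\ge l_0$ with $t_{l'+1}\le\omega^3/n$.* Just after that step $\rho_j=0$, and $u_j$ has not changed since. Thus now $|\rho_j|\le2\chi_j(\omega^3/n)$. These indices contribute $O((\omega^3/n)^{6/5})$.
- *All remaining indices.* By (4.14) there are $O(n/\omega^3)$ of them, and each contributes at most $(\omega/n)^2$.

Since $\omega^{25}\le n$, every error term, including the one in (4.15), is $O(1/(\omega n))$. This proves (4.16).

*Step 4: each good step gains almost one determinant.* Put $\sigma=(1+1/\omega)^{-2}$. We claim that at a good step, for every $x\ge0$,
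$$G_l-\beta\le\phi(x)\quad\Longrightarrow\quad G_{l+1}-\beta\le\phi(x+\sigma).$$
This is clear if $G_l-\beta\le\phi(x+\sigma)$. Otherwise $G_l-\beta=\phi(y)$ for some $y\ge x$. Put $m=\lfloor y\rfloor$.

If $(1+1/\omega)t_l<z_{m+1}$, then (4.16) would give $\phi(y)\le\phi(m+1)<\phi(y)$. Hence
$$t_l^2\ge\sigma z_{m+1}^2=-\sigma\phi'(y+).$$
By (4.13) and convexity,
$$G_{l+1}-\beta\le\phi(y)+\sigma\phi'(y+)\le\phi(y+\sigma)\le\phi(x+\sigma).$$

The other steps do not increase $G$. Starting from $x=0$ at step $l_0$, and using $z_m\lesssim1/m$, we obtain
$$G_n\le\phi(n-Cn/\omega)+\beta\le\phi(n)+\frac{C}{\omega n}.$$
Since $\|c^{(n)}\|^2=|\lambda|+O(n^{-1/2})$, it follows that
$$\mathcal E(c^{(n)})\le\frac{\phi(n)}{|\lambda|}+Cn^{-1-\delta}. \tag{4.17}$$

*Step 5: no choice of determinants does better.* Let $c$ have at most $n$ nonzero entries. We show that
$$\mathcal E(c)\ge\frac{\phi(n)}{|\lambda|}-Cn^{-1-\delta}. \tag{4.18}$$
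We may assume $\mathcal E(c)\lesssim1/n$. Rescale $c$ as in (4.6), so that $\|e\|_D^2\lesssim1/n$.

Split $e=e'+e''$, where $e'$ is the part on the $O(\omega^{3N})$ indices with $D_j\le\omega^2$. Then $\|e''\|\le\|e\|_D/\omega$. By (2.1) and $H\ge\lambda$,
$$\langle e,(H-\lambda)e\rangle=\langle e',(H-\lambda)e'\rangle+\|e''\|_D^2+\langle e'',(U-\lambda)(2e'+e'')\rangle\ge\|e''\|_D^2-\frac C{\omega n}.$$
Outside at most $n+C\omega^{3N}$ indices we have $e''=-c_*$. Therefore
$$\|e''\|_D^2\ge\phi(n+C\omega^{3N})\ge\phi(n)-C\omega^{3N}n^{-2}.$$
Since $\omega^{3N+1}\le n$, this proves (4.18).

Together, (4.17) and (4.18) give the first inequality of the theorem. The vector $c^{(n)}$ has at most $n+C$ nonzero entries, so they also give
$$\mathcal E_n^{\rm opt}=\frac{\phi(n)}{|\lambda|}+O(n^{-1-\delta}),\qquad \mathcal E(c^{(n)})=\frac{\phi(n)}{|\lambda|}+O(n^{-1-\delta}).$$
If $\nu\ge1$, then (3.9) gives $z_m\gtrsim1/m$. Thus $\phi(n)\asymp1/n$, and the ratio of the two errors tends to one.

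*Step 6: compression.* For $j\in J$ we have $\partial_j^2G\ge D_j$, so a step at $j$ lowers $G$ by at most $2r_j^2/D_j\lesssim D_jW_j^2$. By (3.3), only $O(1/\tau)$ indices can ever be stored.

The run agrees with an uncompressed run unless the largest available decrease is at most $\tau^2$, in which case $t_l\le\tau$. In either case, Step 1 gives $G\lesssim\tau$ after $\lceil1/\tau\rceil$ steps. ∎

## 5. Examples

The following two families have $\nu=N$, so the exponents in Theorems 3.7 and 3.8(b) are attained for arbitrarily large $N$.

### 5.1. Two electrons

If $N_\uparrow=N_\downarrow=1$, there is no antisymmetry constraint. The ground state is then simple and strictly positive, by the Perron–Frobenius argument and the Harnack inequality for Kato-class potentials [15]. Hence $\nu=2$ whenever a nucleus is present, for every cell size. The gradient rule has error of exact order $n^{-8/9}$, while the energy rule has error of exact order $n^{-1}$.

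### 5.2. Closed shells in a small cell

Let $q_1,\dots,q_P$ be the lattice points in a ball about the origin, and take $N_\uparrow=N_\downarrow=P$. At $\kappa=0$ the ground state is simple. It is proportional to $\Theta(x_\uparrow)\Theta(x_\downarrow)$, where $\Theta=\det(e^{iq_j\cdot x_m})$.

For small $\kappa$ the ground state remains simple, and it converges to this function in $L^2$ as $\kappa\to0$. The constant in $|c_*|\lesssim W$ is uniform for small $\kappa$, so the convergence is also uniform.

Suppose there are at least $P$ nuclei and $\Theta(R_1,\dots,R_P)\ne0$, which holds for almost all positions. Then $\nu=N$ for small $\kappa$. Without nuclei, pairing opposite spins gives $\nu=N/2$.

When $\nu=N$, the exact exponents are as follows.

| $N$ | 2 | 4 | 10 | $N\to\infty$ |
|---|---|---|---|---|
| Error in $\tau$, sum test | $4/3$ | $9/7$ | $24/19$ | $5/4$ |
| Error in $1/n$, gradient rule | $8/9$ | $6/7$ | $16/19$ | $5/6$ |
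| Error in $1/n$, energy rule | $1$ | $1$ | $1$ | $1$ |

## 6. Conclusion

For periodic Coulomb systems in a Fourier basis, the accuracy of CDFCI is governed by simultaneous cusps. If the ground state has any cusp, the compression error is at least of order $\tau^{3/2}$, so quadratic extrapolation does not describe the complete basis limit. If it has two simultaneous cusps, gradient selection has a suboptimal exponent. Selection by largest decrease recovers the optimal exponent and the optimal constant.

Two gaps remain. The upper and lower exponents differ when $\nu<N$, by less than $1/(8\nu-4)$ in $\tau$ for $\nu\ge1$. For the term test, we have matched the lower bound only for two-electron atoms. The obstacle is that many terms below the threshold may add up to a large entry of $Hc$.

All results are asymptotic for a fixed system, and the constants may grow quickly with $N$. They count steps and stored determinants rather than arithmetic operations, and they do not cover Gaussian bases.
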